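# Rigidity of Irreducible Networks Across Quantile Levels in the Functional-Coefficient VAR Model for Dynamic Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the functional-coefficient VAR model for dynamic quantiles of Cai and Liu (2021), the financial network is a matrix $\Gamma_\tau(z)$ that depends on a state $z$ and a quantile level $\tau$. We ask how it can depend on $\tau$, given that quantiles cannot cross. We study the first-order model with continuous coefficients on a compact state space. We assume that returns and states have full conditional support and that quantiles respond to returns. We also assume irreducibility: at each level the matrices $\Gamma_\tau(z)$ share no nontrivial invariant subspace, which is generic for functional coefficients.

Define persistence as the largest real part of an eigenvalue of the mean network. We show that it is weakly U-shaped in $\tau$, and that on either branch it controls the whole network. Up to a constant change of basis, the $L^1$ distance between the networks at two levels is bounded above and below by multiples of their difference in persistence. The constants depend only on the less extreme network and the averaging measure. For finitely many levels, we characterize up to change of basis the stable irreducible networks that can occur together. Rigidity fails for every stable reducible network with positive entries, including the constant ones with two or more nodes.

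**Keywords:** Dynamic financial network; Functional coefficient models; Invariant cones; Quantile crossing; Spectral rigidity.

**JEL Classification:** C14, C32, C58, G32.

## 1 Introduction

Recursions for conditional quantiles became a standard tool of risk measurement with the CAViaR model of Engle and Manganelli (2004). White, Kim and Manganelli (2015) extended them to several institutions, so that the matrix multiplying the lagged quantiles describes how tail risk is transmitted. Cai and Liu (2021) let this matrix be an unknown function $\Gamma_\tau(z)$ of a state of the economy, and read it as a network that changes with both the state $z$ and the level $\tau$. They estimate it one level at a time. The networks at the 1% and 5% levels, however, describe the same conditional distribution. This article asks how different they can be.

The only source of restrictions is that quantiles increase with $\tau$. Koenker and Xiao (2006) discuss this requirement for quantile autoregressions, and Ando, Hoshino and Tsay (2026) construct a non-crossing quantile VAR with observed regressors. For recursions in lagged quantiles, Gourieroux and Jasiak (2008) give a specification that is monotone by construction. Szendrei (2025) penalizes crossing, noting that quantiles with different inertia tend to cross.

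The closest result is Remark 2.2 of Zhu, Tan, Zheng and Li (2023), which concerns one series with constant coefficients. They observe that a U-shaped persistence coefficient suffices for monotonicity when the other coefficients increase in $\tau$. They regard a necessary and sufficient condition as difficult, and leave the persistence coefficient unrestricted. In that scalar model the necessity of the U-shape turns out to be elementary. For networks the problem is different: matrices do not commute, links may be negative, and individual links may strengthen or weaken toward the tail.

Our contributions are as follows. The first two require Assumption A below, which consists of full conditional support, continuous coefficients with a nonzero response to returns, and irreducibility.

First, the levels split into a lower and an upper branch. Along every periodic path of states, the spectral radius of the network weakly increases toward the tails, and the split is the same for all paths (Theorem 2.1). No sign restriction on the coefficients is needed.

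Second, and mainly, one number controls the whole network on each branch. Let $R(\tau)$ be the largest real part of an eigenvalue of $E\,\Gamma_\tau(Z)$, where $Z$ has any fixed law with full support. If $\tau'$ is more extreme than $\tau$ on the same branch, Theorem 2.2 gives

$$\inf_P E\|P^{-1}\Gamma_{\tau'}(Z)P-\Gamma_\tau(Z)\|\ \asymp\ R(\tau')-R(\tau),$$

with constants that do not depend on $\Gamma_{\tau'}$. A single scalar equality therefore forces $\kappa^2$ unknown functions, where $\kappa$ is the number of nodes, to agree up to a constant change of basis.

Third, these statements are sharp. For finitely many stable irreducible networks, taken up to change of basis, the conditions of Theorem 2.1 are also sufficient for a stationary process to exist (Theorem 2.3). Rigidity fails at every stable reducible network with positive entries (Proposition 2.2). Constant positive matrices are reducible when $\kappa\ge2$, so among positive networks rigidity is a consequence of state dependence.

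Several ideas come from other fields. Passing from an ordering of processes to an ordering of impulse responses follows the treatment of GARCH positivity in Nelson and Cao (1992) and Conrad and Karanasos (2010). The link between nonnegative responses and invariant cones belongs to positive realization theory (Ohta, Maeda and Kodama, 1984), and Protasov (2010) characterizes matrix families with a common invariant cone.

The equality case of Theorem 2.2 is analogous to length-spectrum rigidity in Thurston (1998), Bridgeman, Canary, Labourie and Sambarino (2015), and Carvajales, Dai, Pozzetti and Wienhard (2022). There, domination of spectra and equality of entropies imply conjugacy for suitable group representations. For finite irreducible matrix families, Morris (2018) relates equilibrium states to the spectral radii of all products, and notes that these do not determine the family up to conjugacy. Our matrices may be singular, need no gap between singular values, and may range over a continuum of states. We know of no earlier global linear estimate in this setting.

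Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\rho(\cdot)$ for the spectral radius, $e_i$ for the $i$th unit vector, $\mathbf 1$ for the vector of ones, and $\Phi$ for the standard normal distribution function. Inequalities between vectors or matrices are entrywise.

## 2 Networks Across Quantile Levels

### 2.1 Model Setup

Let $u_t\in\mathbb R^\kappa$ be a vector of returns and let $\mathbb U_t=(|u_{1t}|,\dots,|u_{\kappa t}|)^T$. The state $Z_t$ lies in a compact set $\mathcal Z\subset\mathbb R$ and is known at time $t-1$, so $(u_t,Z_{t+1})$ is adapted to a filtration $\mathcal F_t$. Let $q_{\tau,t}$ collect the $\tau$th conditional quantiles of the components of $u_t$ given $\mathcal F_{t-1}$. For $\tau$ in a finite or infinite set $\mathcal T\subset(0,1)$, suppose that

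$$q_{\tau,t}=a_\tau(Z_t)+\Gamma_\tau(Z_t)\,q_{\tau,t-1}+B_\tau(Z_t)\,\mathbb U_{t-1},\qquad t\ge1. \tag{1}$$

This is model (2) of Cai and Liu (2021).

A *network* is a continuous map $\Gamma:\mathcal Z\to\mathbb R^{\kappa\times\kappa}$. For a *path* $w=(z_1,\dots,z_k)$ of length $|w|=k\ge0$, put $\Gamma_w=\Gamma(z_1)\cdots\Gamma(z_k)$, with $\Gamma_\emptyset=I$. A cone is *proper* if it is closed and convex, contains no line, and has nonempty interior. We call a network

- *irreducible* if no subspace other than $\{0\}$ and $\mathbb R^\kappa$ is invariant under all $\Gamma(z)$;
- *Perron* if some proper cone is invariant under all $\Gamma(z)$;
- *stable* if $\|\Gamma_w\|\le C\theta^{|w|}$ for all $w$, for some $C$ and some $\theta<1$.

Two networks are *similar* if $\Gamma'(z)=P\Gamma(z)P^{-1}$ for all $z$, with one constant matrix $P$.

**Assumption A.**

**A1:** *For each $t\ge0$, the conditional law of $(u_t,Z_{t+1})$ given $\mathcal F_{t-1}$ almost surely has support $\mathbb R^\kappa\times\mathcal Z$.*

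**A2:** *For each $\tau\in\mathcal T$, the functions $a_\tau,\Gamma_\tau,B_\tau$ are continuous on $\mathcal Z$, and $B_\tau$ is not identically zero.*

**A3:** *For each $\tau\in\mathcal T$, the network $\Gamma_\tau$ is irreducible.*

**Remark 2.1.** *(Assumptions)* No stationarity, mixing or moment condition is imposed. Assumption A1 suits a state such as the lagged change in the dollar index used by Cai and Liu. It excludes calendar time and states that are functions of past returns. The last part of A2 removes levels, such as a zero median, at which returns do not drive the recursion.

Assumption A3 is an algebraic condition, stronger than connectivity of the graph. If $\mathcal Z$ has at least two points, it holds on an open dense set of networks. It is enough that $\Gamma(z_1)$ has distinct eigenvalues and that $\Gamma(z_2)$ has no zero entry in the corresponding complex eigenbasis.

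Fix any probability measure $\mu$ with support $\mathcal Z$. The natural choice is the marginal law of $Z_t$. Write $\bar\Gamma=\int\Gamma\,d\mu$, and define the *persistence* and the *distance up to change of basis* by

$$R(\Gamma)=\max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }\bar\Gamma\},$$

$$D(\Gamma,\Gamma')=\inf_{\det P\ne0}\int\|P^{-1}\Gamma'(z)P-\Gamma(z)\|\,d\mu(z).$$

We abbreviate $R(\Gamma_\tau)$ to $R(\tau)$. For a Perron network, $R(\Gamma)=\rho(\bar\Gamma)$.

### 2.2 The Shape of Persistence

The response of the quantile vector to a past absolute return is $H_\tau(w,z)=\Gamma_{\tau,w}B_\tau(z)$.

**Proposition 2.1.** *Under Assumptions A1–A2, $H_\tau(w,z)$ is nondecreasing in $\tau\in\mathcal T$ for every $w$ and $z$. If $q_{\tau,t}\le0$ almost surely for all $t$, then $H_\tau\le0$.*

**Remark 2.2.** *(Increasing coefficients)* Remark 2.2 of Cai and Liu (2021) suggests that coefficients increasing in $\tau$ ensure monotonicity. This is not so in the lower tail. In the working model of their simulation, all coefficients increase in $\tau$ at $z=0$. There, $B_\tau(0)=\Phi^{-1}(\tau)B_0$ with $B_0>0$, and $\Gamma_{0.15}(0)\ge(1+c)\Gamma_{0.05}(0)>0$ for some $c>0$. Proposition 2.1 would require

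$$|\Phi^{-1}(0.05)|\,\Gamma_{0.05}(0)^kB_0\ \ge\ |\Phi^{-1}(0.15)|\,\Gamma_{0.15}(0)^kB_0,$$

which fails for large $k$. No process satisfying A1 has those quantile coefficients at both levels.

**Theorem 2.1.** *(Shape) Under Assumptions A1–A3, $\mathcal T$ splits into consecutive, possibly empty, sets $\mathcal T_-<\mathcal T_0<\mathcal T_+$ with the following properties.*

*(i) The network $\Gamma_\tau$ is Perron if and only if $\tau\notin\mathcal T_0$.*

*(ii) On $\mathcal T_0$, neither $\Gamma_\tau$ nor $B_\tau$ depends on $\tau$.*

*(iii) For every path $w$, $\rho(\Gamma_{\tau,w})$ is nonincreasing on $\mathcal T_-\cup\mathcal T_0$ and nondecreasing on $\mathcal T_0\cup\mathcal T_+$.*

*(iv) The persistence $R(\tau)$ is monotone in the same way.*

A matrix that preserves a proper cone has its spectral radius as an eigenvalue. Hence all levels at which some $\Gamma_\tau(z)$ has only negative or nonreal dominant eigenvalues share exactly the same network.

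### 2.3 Rigidity

Say that $\tau'$ *lies beyond* $\tau$ if $\tau'<\tau$ with both in $\mathcal T_-\cup\mathcal T_0$, or $\tau'>\tau$ with both in $\mathcal T_0\cup\mathcal T_+$.

**Theorem 2.2.** *(Rigidity) Let Assumptions A1–A3 hold and let $\tau\in\mathcal T$. There is a finite constant $C$, depending only on $\Gamma_\tau$ and $\mu$, such that for every $\tau'$ beyond $\tau$,*

$$C^{-1}\{R(\tau')-R(\tau)\}\ \le\ D(\Gamma_\tau,\Gamma_{\tau'})\ \le\ C\{R(\tau')-R(\tau)\}. \tag{2}$$

*Moreover, $R(\tau')=R(\tau)$ if and only if $\Gamma_{\tau'}$ and $\Gamma_\tau$ are similar.*

When Value-at-Risk is nonnegative, there is no need to locate the branches.

**Corollary 2.1.** *(Value-at-Risk) Let Assumptions A1–A3 hold, let $\tau\in\mathcal T$, and suppose that $q_{\tau,t}\le0$ almost surely for all $t$. Then $R(\tau)=\rho(\bar\Gamma_\tau)$ is a simple eigenvalue of $\bar\Gamma_\tau$ with a strictly positive eigenvector. The conclusions of Theorem 2.2 hold for every $\tau'<\tau$ in $\mathcal T$. If $\Gamma_{\tau'}$ is also stable, then*

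$$D(\Gamma_\tau,\Gamma_{\tau'})\le C\{1-R(\tau)\}. \tag{3}$$

**Remark 2.3.** *(Use of the bounds)* The right side of (3) is determined by the network at level $\tau$. Within the model, the 5% network thus limits the network at levels too extreme to estimate. The hypothesis that two such networks are similar involves $\kappa^2$ functions and an unknown $P$, yet it is equivalent to one scalar equality with a one-sided alternative. The positive eigenvector gives a centrality score without taking absolute values of the links.

### 2.4 Existence

Call a family $\{\Gamma_\tau:\tau\in\mathcal T\}$ *attainable* if, for some $a_\tau$ and $B_\tau$, there is a strictly stationary ergodic process satisfying (1), A1 and A2, with $E\|u_t\|<\infty$.

**Theorem 2.3.** *(Characterization)*

*(a) Let $\mathcal T$ be finite and let each $\Gamma_\tau$ be stable and irreducible. The family becomes attainable after replacing each network by a similar one if and only if there is a split $\mathcal T_-<\mathcal T_0<\mathcal T_+$ such that the networks on $\mathcal T_-\cup\mathcal T_+$ are Perron, those on $\mathcal T_0$ are mutually similar, and Theorem 2.1(iii) holds.*

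*(b) Let $\mathcal T$ be arbitrary. Suppose that the entries of $\Gamma_\tau(z)$ lie in a compact subset of $(0,\infty)$ and are Lipschitz in $\tau$ uniformly in $z$, and that the networks are stable with common constants. Suppose also that, for some $\tau^*\in[0,1]\setminus\mathcal T$, every $\rho(\Gamma_{\tau,w})$ is nonincreasing for $\tau<\tau^*$ and nondecreasing for $\tau>\tau^*$. Then the family itself is attainable. Irreducibility is not required.*

For finitely many stable irreducible networks with positive entries, Theorem 2.1(iii) is therefore the exact condition for attainability. The next result shows that, among stable positive networks, irreducibility is exactly what rigidity requires.

**Proposition 2.2.** *Let $\Gamma$ be a stable reducible network with positive entries, and let $0<\tau'<\tau<1/2$. There is a stationary ergodic process satisfying (1), A1 and A2 on $\mathcal T=\{\tau',\tau\}$, with $q_{\tau,t}\le0$, such that $\Gamma_\tau=\Gamma$, $R(\tau')=R(\tau)$ and $D(\Gamma_\tau,\Gamma_{\tau'})>0$.*

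## 3 Examples

**Example 1.** *(The change of basis is needed)* Let $u_{it}=\sigma_{it}\varepsilon_{it}$, where the volatility vector follows a linear GARCH recursion with network $\Gamma(z)$ and $\varepsilon_{it}$ has distribution function $F_i$. Then $q_{\tau,t}=P_\tau\sigma_t$ with $P_\tau=\operatorname{diag}\{F_i^{-1}(\tau)\}$. When $P_\tau$ is invertible, $\Gamma_\tau(z)=P_\tau\Gamma(z)P_\tau^{-1}$. If the $F_i$ differ, individual links can vary with $\tau$ although the transmission mechanism is the same at all levels.

**Example 2.** *(Reversing the arrows)* Let $\mathcal Z=\{1,2,3\}$ and $\Gamma(z)=A_z/4$, where

$$A_1=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&2\\1&1\end{pmatrix},\qquad A_3=\begin{pmatrix}1&1\\2&1\end{pmatrix}.$$

This network is stable. It is irreducible because $A_2$ and $A_3$ share no eigenvector. The reversed network $\Gamma^T$ has the same persistence, and in every state it has the same eigenvalues and the same total connectedness. The two are not similar, since $\operatorname{tr}(A_1A_2A_3)=18$ and $\operatorname{tr}(A_1^TA_2^TA_3^T)=15$. By Corollary 2.1, they cannot be the networks at two levels with nonnegative Value-at-Risk under A1–A2.

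**Example 3.** *(Links may weaken toward the tail)* Let $\mathcal Z$ have at least two points. Take the matrices

$$\begin{pmatrix}0.7&0.1\\0.1&0.7\end{pmatrix}\ \text{at the 5\% level},\qquad \begin{pmatrix}0.45&0.45\\0.45&0.45\end{pmatrix}\ \text{at the 1\% level}.$$

Add state-dependent perturbations, at most $0.01$ in absolute value in each entry, that make both irreducible. Row sums show that both are stable and that

$$\rho(\Gamma_{0.05,w})\le0.82^{|w|}\le0.88^{|w|}\le\rho(\Gamma_{0.01,w}).$$

The pair is attainable by Theorem 2.3(b). The trace is smaller at the 1% level, so some link weakens in every choice of bases. Thus (2) does not come from a hidden entrywise ordering.

## 4 Conclusion

Under Assumption A, the network of model (1) can change toward a tail, beyond a change of basis, only by becoming more persistent. The size of the change is comparable to the gain in persistence.

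Three issues remain open. The constant in (2) may be large for networks close to reducible ones, and we have not determined its optimal value. The results concern exact specification, and do not say how often a fitted model that violates them will cross. Finally, the scalar test suggested by Remark 2.3 needs a joint limit theory for estimators of the mean networks, which is not developed here.

## References

Ando, T., Hoshino, T. and Tsay, R. (2026). Quantile Vector Autoregression without Crossing. arXiv:2601.04663.

Berman, A. and Plemmons, R.J. (1994). *Nonnegative Matrices in the Mathematical Sciences.* SIAM: Philadelphia.

Birkhoff, G. (1957). Extensions of Jentzsch's Theorem. *Transactions of the American Mathematical Society*, 85, 219-227.

Bridgeman, M., Canary, R., Labourie, F. and Sambarino, A. (2015). The Pressure Metric for Anosov Representations. *Geometric and Functional Analysis*, 25, 1089-1179.

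Cai, Z. and Liu, X. (2021). A Functional-Coefficient VAR Model for Dynamic Quantiles with an Application to Constructing Financial Network. Working paper, University of Kansas, version of July 27.

Carvajales, L., Dai, X., Pozzetti, B. and Wienhard, A. (2022). Thurston's Asymmetric Metrics for Anosov Representations. arXiv:2210.05292.

Conrad, C. and Karanasos, M. (2010). Negative Volatility Spillovers in the Unrestricted ECCC-GARCH Model. *Econometric Theory*, 26, 838-862.

Engle, R.F. and Manganelli, S. (2004). CAViaR: Conditional Autoregressive Value at Risk by Regression Quantiles. *Journal of Business & Economic Statistics*, 22, 367-381.

Gourieroux, C. and Jasiak, J. (2008). Dynamic Quantile Models. *Journal of Econometrics*, 147, 198-205.

Koenker, R. and Xiao, Z. (2006). Quantile Autoregression. *Journal of the American Statistical Association*, 101, 980-990.

Morris, I.D. (2018). Ergodic Properties of Matrix Equilibrium States. *Ergodic Theory and Dynamical Systems*, 38, 2295-2320.

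Nelson, D.B. and Cao, C.Q. (1992). Inequality Constraints in the Univariate GARCH Model. *Journal of Business & Economic Statistics*, 10, 229-235.

Ohta, Y., Maeda, H. and Kodama, S. (1984). Reachability, Observability, and Realizability of Continuous-Time Positive Systems. *SIAM Journal on Control and Optimization*, 22, 171-180.

Protasov, V.Yu. (2010). When Do Several Linear Operators Share an Invariant Cone? *Linear Algebra and Its Applications*, 433, 781-789.

Schützenberger, M.P. (1961). On the Definition of a Family of Automata. *Information and Control*, 4, 245-270.

Szendrei, T. (2025). Crossing Penalised CAViaR. arXiv:2501.10564.

Thurston, W.P. (1998). Minimal Stretch Maps Between Hyperbolic Surfaces. arXiv:math/9801039.

White, H., Kim, T.H. and Manganelli, S. (2015). VAR for VaR: Measuring Tail Dependence Using Multivariate Regression Quantiles. *Journal of Econometrics*, 187, 169-188.

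Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile Autoregressive Conditional Heteroscedasticity. *Journal of the Royal Statistical Society, Series B*, 85, 1099-1127. arXiv:2306.08794.

## Appendix: Mathematical Proofs

**Proof of Proposition 2.1:**

Fix $n\ge1$ and let $Y=(u_0,Z_1,\dots,u_{n-1},Z_n)$. Iterating (1) gives $q_{\tau,n}=F_\tau(q_{\tau,0},Y)$. Here $F_\tau$ is continuous, and it is affine in $\mathbb U_0$ with slope $\Gamma_\tau(Z_n)\cdots\Gamma_\tau(Z_2)B_\tau(Z_1)$.

By A1 and successive conditioning on a countable base of open boxes, the conditional law of $Y$ given $\mathcal F_{-1}$ almost surely has full support. Let $\tau<\tau'$. The initial quantiles are $\mathcal F_{-1}$-measurable and $q_{\tau,n}\le q_{\tau',n}$. So, for almost every outcome,

$$F_\tau(q_{\tau,0},y)\le F_{\tau'}(q_{\tau',0},y)$$

on a dense set of $y$, and hence for all $y$. Put $u_0=se_j$, divide by $s$, and let $s\to\infty$. This orders the $j$th columns of the slopes. The second assertion follows in the same way, with $0$ in place of $F_{\tau'}$. □

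We now introduce some notation. A *weight* is a bounded Borel function $f$ on paths that vanishes on all sufficiently long paths. Let $\mathcal W_m$ be the space of weights that vanish when $|w|>m$, with the supremum norm $\|\cdot\|_\infty$. Define

$$\Gamma[f]=\sum_{k\ge0}\int_{\mathcal Z^k}f(w)\,\Gamma_w\,d\mu^{\otimes k}(w),\qquad (f*g)(w)=\sum_{w=w_1w_2}f(w_1)g(w_2).$$

Then $\Gamma[f*g]=\Gamma[f]\Gamma[g]$, and $\|f*g\|_\infty\le(m+1)\|f\|_\infty\|g\|_\infty$ for $f\in\mathcal W_m$.

Let $\delta$ be the indicator of the empty path and $\nu_m$ the indicator of $\{|w|\le m\}$. Then $\Gamma[\delta]=I$ and $\Gamma[\nu_m]=p_m(\bar\Gamma)$, where $p_m(x)=1+x+\dots+x^m$. Since $\mu$ has full support, $\Gamma_w$ is the limit of $\Gamma[f]$ along normalized indicators $f$ of shrinking neighborhoods of $w$. Proposition 2.1 gives

$$\Gamma_\tau[f]B_\tau(z)\le\Gamma_{\tau'}[f]B_{\tau'}(z)\qquad\text{for }\tau<\tau',\ f\ge0. \tag{4}$$

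Two elementary facts hold for an irreducible network.

**(F1)** For $x\ne0$, the vectors $\Gamma_wx$ with $|w|\le\kappa-1$ span $\mathbb R^\kappa$. Indeed, their span grows strictly with the allowed length until it is invariant. Hence $f\mapsto\Gamma[f]x$ maps $\mathcal W_{\kappa-1}$ onto $\mathbb R^\kappa$. The transposed network is irreducible, so the same holds for $f\mapsto\Gamma[f]^Tx$. Under A2–A3, the columns of the matrices $H_\tau(w,z)$ span $\mathbb R^\kappa$.

**(F2)** A nonzero invariant closed convex cone $K$ is either proper or all of $\mathbb R^\kappa$, because $K-K$ and $K\cap(-K)$ are invariant subspaces.

Write $\Gamma\preceq\Gamma'$ if there is a constant $C$ with $\|\Gamma[f]\|\le C\|\Gamma'[f]\|$ for all weights $f\ge0$. This relation is transitive. Passing to limits gives $\|\Gamma_w\|\le C\|\Gamma'_w\|$. Taking powers and using Gelfand's formula, $\Gamma\preceq\Gamma'$ implies

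$$\rho(\Gamma[f])\le\rho(\Gamma'[f])\ \ (f\ge0),\qquad \rho(\Gamma_w)\le\rho(\Gamma'_w),\qquad R(\Gamma)\le R(\Gamma'). \tag{5}$$

The last inequality follows from the first, because $\rho(\bar\Gamma+cI)-c\to R(\Gamma)$ as $c\to\infty$.

The first two lemmas are variants of known facts on invariant cones; compare Protasov (2010) and Berman and Plemmons (1994, Chapter 1).

**Lemma A.1.** *An irreducible network fails to be Perron if and only if $\Gamma[\delta+g]=0$ for some weight $g\ge0$. Consequently, for irreducible networks with $\Gamma\preceq\Gamma'$, if $\Gamma$ is Perron then so is $\Gamma'$.*

*Proof.* An invariant closed convex cone is invariant under $\Gamma[g]$ for $g\ge0$. If $\Gamma[g]=-I$, no such cone is proper.

Conversely, suppose that $\Gamma$ is not Perron, and let $y\ne0$. The closure of the convex cone $\{\Gamma[f]y:f\ge0\}$ is invariant and contains $y$, so it equals $\mathbb R^\kappa$ by (F2). A dense convex subset of $\mathbb R^\kappa$ is the whole space. Thus $\Gamma[\delta+f]y=0$ for some $f\ge0$.

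If $g\ge0$ and $\Gamma[\delta+g]\ne0$, apply this to a nonzero $y$ in its range. Then $(\delta+f)*(\delta+g)=\delta+g_1$ with $g_1\ge0$, and $\Gamma[\delta+g_1]$ has smaller rank than $\Gamma[\delta+g]$. Starting from $g=0$, we reach rank zero in at most $\kappa$ steps.

Finally, if $\Gamma\preceq\Gamma'$, then $\Gamma'[\delta+g]=0$ implies $\Gamma[\delta+g]=0$. □

**Lemma A.2.** *Let $\Gamma$ be irreducible with an invariant proper cone $K$, and write $R=R(\Gamma)$.*

*(a) If a matrix $M$ maps $K$ into $K$, $r\in\operatorname{int}K$ and $\lambda r-Mr\in K$, then $\rho(M)\le\lambda$.*

*(b) $R=\rho(\bar\Gamma)$, and $\bar\Gamma r=Rr$ for some $r\in\operatorname{int}K$. The eigenvalue $R$ of $\bar\Gamma$ and the eigenvalue $p_{2\kappa}(R)$ of $T=\Gamma[\nu_{2\kappa}]$ are algebraically simple.*

*Proof.* (a) The set $\{x:r\pm x\in K\}$ is the unit ball of a norm $|\cdot|_r$. For $x$ in this ball,

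$$\lambda r\pm Mx=(\lambda r-Mr)+M(r\pm x)\in K.$$

So $M$ has operator norm at most $\lambda$ for $|\cdot|_r$.

(b) Let $x\in K$ be nonzero, and let $y$ be a nonzero element of the dual cone. The function $w\mapsto y^T\Gamma_wx$ is continuous and nonnegative. By (F1) it is not identically zero on $\{|w|\le\kappa-1\}$, so $y^TTx>0$. Hence $T$ maps $K\setminus\{0\}$ into $\operatorname{int}K$.

By the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1), the spectral radius of such a matrix is an algebraically simple eigenvalue with an eigenvector $r\in\operatorname{int}K$. Since $\bar\Gamma$ commutes with $T$ and preserves $K$, we have $\bar\Gamma r=\lambda r$ with $\lambda\ge0$. Part (a) gives $\lambda=\rho(\bar\Gamma)=R$. Simplicity of $p_{2\kappa}(R)$ for $T=p_{2\kappa}(\bar\Gamma)$ implies simplicity of $R$ for $\bar\Gamma$. □

**Lemma A.3.** *Let Assumptions A1–A3 hold and let $\tau\in\mathcal T$.*

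*(a) If $\Gamma_\tau$ is not Perron, then $\Gamma_\tau\preceq\Gamma_\sigma$ for every $\sigma\in\mathcal T$.*

*(b) Either $\Gamma_\tau\preceq\Gamma_\sigma$ for every $\sigma>\tau$, or $\Gamma_\tau\preceq\Gamma_\sigma$ for every $\sigma<\tau$.*

*Proof.* Let $\mathcal C$ be the closure of $\{\Gamma_\tau[f]:f\ge0\}$. It is a convex cone, is closed under multiplication, and contains every $\Gamma_{\tau,w}$.

Suppose that $\Gamma_\tau\not\preceq\Gamma_\sigma$ for some $\sigma>\tau$. There are weights $f_n\ge0$ with $\|\Gamma_\tau[f_n]\|=1$ and $\Gamma_\sigma[f_n]\to0$. Along a subsequence, $\Gamma_\tau[f_n]\to M\in\mathcal C\setminus\{0\}$. Apply (4) to $g*f_n*h$ with $g,h\ge0$ and take limits:

$$XMYB_\tau(z)\le0\qquad\text{for all }X,Y\in\mathcal C,\ z\in\mathcal Z. \tag{6}$$

Likewise, if $\Gamma_\tau\not\preceq\Gamma_\sigma$ for some $\sigma<\tau$, there is $N\in\mathcal C\setminus\{0\}$ with

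$$XNYB_\tau(z)\ge0\qquad\text{for all }X,Y\in\mathcal C,\ z\in\mathcal Z. \tag{7}$$

(a) In case (6), by (F1) some matrix $-MYB_\tau(z)$ has a nonzero column $x$. The closure of $\mathcal Cx$ is a nonzero invariant cone inside the nonnegative orthant, so $\Gamma_\tau$ is Perron by (F2). Case (7) is the same, with $N$ in place of $-M$.

(b) Suppose that both (6) and (7) hold, and let $X,Y\in\mathcal C$. The matrix $MXNYB_\tau(z)$ is nonpositive by (6), since $XNY\in\mathcal C$. It is nonnegative by (7), since $MX\in\mathcal C$. It is therefore zero, and (F1) gives $MXN=0$ for all $X\in\mathcal C$. As $N\ne0$, the columns of the matrices $XN$ span $\mathbb R^\kappa$. Hence $M=0$, a contradiction. □

**Proof of Theorem 2.1:**

Let $\mathcal T_0$ be the set of levels whose network is not Perron, and take $\tau<\tau'$ in $\mathcal T_0$. Convolving the two weights $\delta+g$ supplied by Lemma A.1 gives one weight $h\ge0$ with $\Gamma_\tau[h]=\Gamma_{\tau'}[h]=-I$. Applying (4) to $f$ and to $h*f$ shows that equality holds in (4). Thus $H_\tau=H_{\tau'}$.

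By Proposition 2.1, $H_\sigma=H_\tau$ for every $\sigma\in\mathcal T$ between $\tau$ and $\tau'$. The empty path gives $B_\sigma=B_\tau$. Prefixing a state $z_0$ to a path gives $\{\Gamma_\sigma(z_0)-\Gamma_\tau(z_0)\}H_\tau(w,z)=0$, so $\Gamma_\sigma=\Gamma_\tau$ by (F1). Hence $\mathcal T_0$ is an interval of $\mathcal T$, and (ii) holds.

By (5), it remains to choose $\mathcal T_\pm$ so that

$$\Gamma_\tau\preceq\Gamma_{\tau'}\quad\text{whenever }\tau'\text{ lies beyond }\tau. \tag{8}$$

If $\mathcal T_0\ne\emptyset$, let $\mathcal T_-$ and $\mathcal T_+$ be the levels below and above it. For $\tau\in\mathcal T_0$, (8) follows from Lemma A.3(a). For $\tau\in\mathcal T_+$ and $\sigma\in\mathcal T_0$, Lemma A.1 gives $\Gamma_\tau\not\preceq\Gamma_\sigma$, so (8) follows from Lemma A.3(b). The case $\tau\in\mathcal T_-$ is symmetric.

If $\mathcal T_0=\emptyset$, let $\mathcal T_-$ consist of those $\tau$ with $\Gamma_\tau\not\preceq\Gamma_\sigma$ for some $\sigma>\tau$, and let $\mathcal T_+$ be its complement. Then (8) holds on $\mathcal T_+$ by definition. Take $\tau\in\mathcal T_-$ with such a $\sigma$, and let $\tau'<\tau$. Lemma A.3(b) gives $\Gamma_\tau\preceq\Gamma_{\tau'}$. Transitivity then gives $\Gamma_{\tau'}\not\preceq\Gamma_\sigma$, so $\tau'\in\mathcal T_-$. Thus $\mathcal T_-$ is an initial segment of $\mathcal T$ on which (8) holds. □

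The next lemma is the main step. Its idea is that a linear relation among the products of the outer network allows us to perturb a weight without changing the outer spectral radius. By (5), the inner spectral radius then has little room to rise, which forces the inner network to satisfy the same relation approximately. The final step is a perturbed form of the classical uniqueness argument for minimal realizations (Schützenberger, 1961).

**Lemma A.4.** *Let $\Gamma$ be irreducible. There is a constant $C=C(\Gamma,\mu)$ with the following property. Let $\Gamma'$ be irreducible and Perron with $\Gamma\preceq\Gamma'$, and put $\epsilon=R(\Gamma')-R(\Gamma)$. Then $\epsilon\le C\,D(\Gamma,\Gamma')$, and for some invertible $P$,*

$$\int\|P^{-1}\Gamma'(z)P-\Gamma(z)\|\,d\mu(z)\le C\epsilon. \tag{9}$$

*Proof.* All constants below depend only on $\Gamma$ and $\mu$. Write $R=R(\Gamma)$ and $R'=R(\Gamma')$, so that $\epsilon\ge0$ by (5). Let $K'$ and $r'$ be the cone and eigenvector of $\Gamma'$ from Lemma A.2. We identify a bounded Borel function $\phi$ on $\mathcal Z$ with a weight on paths of length one.

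*Step 1: for (9), it suffices to treat small $\epsilon$.* Let $|\phi|\le1$ and $|x|_{r'}\le1$. Then $\Gamma'(z)\{r'\pm\phi(z)x\}\in K'$. Integrating gives $R'r'\pm\Gamma'[\phi]x\in K'$, so $|\Gamma'[\phi]x|_{r'}\le R'$.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose dual basis also consists of unit vectors. Let the columns of $P$ be such a basis for $|\cdot|_{r'}$. Every entry of $P^{-1}\Gamma'[\phi]P$ is then at most $R'$ in absolute value. Taking $\phi$ to be the sign of the $(i,j)$ entry of $P^{-1}\Gamma'(z)P$ and summing over $i,j$, we obtain

$$\int\|P^{-1}\Gamma'P-\Gamma\|\,d\mu\le\kappa^2(R+\epsilon)+\int\|\Gamma\|\,d\mu.$$

This proves (9) for $\epsilon\ge\epsilon_0$, for any fixed $\epsilon_0=\epsilon_0(\Gamma,\mu)>0$.

*Step 2: if $\Gamma$ is not Perron, then $\epsilon$ is bounded away from zero.* By (5), $R'=\rho(\bar\Gamma')\ge\rho(\bar\Gamma)$. This settles the case $R<\rho(\bar\Gamma)$. Otherwise $R=\rho(\bar\Gamma)\ge0$, and $R$ is an eigenvalue of $\bar\Gamma$.

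Take $g\in\mathcal W_m$ from Lemma A.1, with $m\ge1$. Put $s=1/(1+\|g\|_\infty)$ and $f=\nu_m-s(\delta+g)\ge0$. Then $\Gamma[f]=p_m(\bar\Gamma)$, while

$$\{p_m(R')-s\}r'-\Gamma'[f]r'=s\,\Gamma'[g]r'\in K'.$$

By (5) and Lemma A.2(a),

$$p_m(R)\le\rho(\Gamma[f])\le\rho(\Gamma'[f])\le p_m(R+\epsilon)-s.$$

This bounds $\epsilon$ below by a positive constant.

In Steps 3–5 we may therefore assume that $\Gamma$ is Perron and $\epsilon\le1$. Write $p=p_{2\kappa}$ and $\nu=\nu_{2\kappa}$, and put

$$\eta=p(R')-p(R),\qquad\text{so that }0\le\eta\le C\epsilon.$$

Let $r$ be the eigenvector from Lemma A.2. Let $\ell$ be the left eigenvector of $T=\Gamma[\nu]$ for the simple eigenvalue $p(R)$, scaled so that $\ell^Tr=1$.

*Step 3: a scalar estimate.* We claim that there are $s_0\in(0,1]$ and $C_1$ such that, for $0<s\le s_0$ and every $f\in\mathcal W_{2\kappa}$ with $\Gamma'[f]r'=0$,

$$|\ell^T\Gamma[f]r|\le\frac{\eta}{s}\|f\|_\infty+C_1s\,\|\Gamma[f]r\|. \tag{10}$$

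By homogeneity, let $\|f\|_\infty=1$. Then $\nu+sf\ge0$ and $\Gamma'[\nu+sf]r'=p(R')r'$. By (5) and Lemma A.2(a),

$$\rho(T+s\Gamma[f])\le p(R').$$

The norm of $\Gamma[f]$ is bounded by a constant. A simple real eigenvalue of a real matrix, and its normalized eigenvector, depend smoothly on the matrix. So for $s\le s_0$, the matrix $T+s\Gamma[f]$ has a real eigenvalue $\lambda_s$ with a real left eigenvector $\ell_s$ satisfying $\ell_s^Tr=1$ and $\|\ell_s-\ell\|\le C_1s$. Hence

$$p(R')\ge\lambda_s=\ell_s^T(T+s\Gamma[f])r=p(R)+s\,\ell_s^T\Gamma[f]r.$$

It follows that $\ell^T\Gamma[f]r\le\eta/s+C_1s\|\Gamma[f]r\|$. Applying this to $-f$ as well proves (10).

*Step 4: relations transfer from $\Gamma'$ to $\Gamma$.* We claim that

$$f\in\mathcal W_\kappa,\quad\Gamma'[f]r'=0\quad\Longrightarrow\quad\|\Gamma[f]r\|\le C_2\,\eta\,\|f\|_\infty. \tag{11}$$

By (F1), fix $g_1,\dots,g_\kappa\in\mathcal W_{\kappa-1}$ with $\ell^T\Gamma[g_i]=e_i^T$. Each $g_i*f$ lies in $\mathcal W_{2\kappa}$ and satisfies $\Gamma'[g_i*f]r'=0$. By (10),

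$$|e_i^T\Gamma[f]r|\le\frac{\eta}{s}\,\kappa\|g_i\|_\infty\|f\|_\infty+C_1s\,\|\Gamma[g_i]\|\,\|\Gamma[f]r\|.$$

Fix $s\le s_0$ so that $C_1s\sum_i\|\Gamma[g_i]\|\le1/2$. Summing over $i$ and moving the last term to the left proves (11).

*Step 5: construction of $P$.* By (F1), fix a linear map $x\mapsto h_x$ from $\mathbb R^\kappa$ to $\mathcal W_{\kappa-1}$ with $\Gamma[h_x]r=x$ and $\|h_x\|_\infty\le C_3\|x\|$. Define

$$Px=\Gamma'[h_x]r'.$$

By Step 1 we may assume $C_2C_3\eta\le1/2$. If $Px=0$, then (11) gives $\|x\|\le\|x\|/2$. Thus $P$ is invertible.

Let $|\phi|\le1$ and $\|x\|=1$. Put $y=P^{-1}\Gamma'[\phi]Px$ and $f=\phi*h_x-h_y\in\mathcal W_\kappa$. Then

$$\Gamma'[f]r'=\Gamma'[\phi]Px-Py=0,\qquad \Gamma[f]r=\Gamma[\phi]x-y,\qquad \|f\|_\infty\le C_3(1+\|y\|).$$

By (11),

$$\|\Gamma[\phi]x-y\|\le C_2C_3\eta\,(1+\|y\|).$$

This first gives $\|y\|\le1+2\int\|\Gamma\|\,d\mu$, and then $\|\Gamma[\phi]x-y\|\le C\epsilon$. Take $x=e_j$ and let $\phi$ be the sign of the $(i,j)$ entry of $P^{-1}\Gamma'(z)P-\Gamma(z)$. That entry then has $L^1(\mu)$ norm at most $C\epsilon$. Summing over $i,j$ proves (9).

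*Step 6: the lower bound.* For any invertible $P$, put $\Delta=P^{-1}\bar\Gamma'P-\bar\Gamma$. Its norm is at most the integral in (9), so it suffices to show that $\epsilon\le C\|\Delta\|$. Note that $\epsilon$ is the change in the largest real part of the spectrum when $\Delta$ is added to $\bar\Gamma$.

If $\Gamma$ is Perron, then $R$ is simple and all other eigenvalues have smaller real part. The bound therefore holds when $\|\Delta\|\le c$, for some constant $c>0$. If $\Gamma$ is not Perron, Step 2 and continuity of the spectrum exclude $\|\Delta\|\le c$ for small $c$. Finally, when $\|\Delta\|>c$, we have $\epsilon\le2\|\bar\Gamma\|+\|\Delta\|\le C\|\Delta\|$. □

**Proof of Theorem 2.2:**

We use only that $\Gamma_\tau\preceq\Gamma_{\tau'}$, which holds by (8). If $\Gamma_{\tau'}$ is not Perron, neither is $\Gamma_\tau$, by Lemma A.1. The two networks are then equal by Theorem 2.1(ii), and all terms in (2) vanish.

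Otherwise Lemma A.4 gives (2). If $R(\tau')=R(\tau)$, the integrand in (9) is continuous and has integral zero. Since $\mu$ has full support, it vanishes everywhere, and the networks are similar. Conversely, similar networks have equal persistence. □

**Proof of Corollary 2.1:**

By Proposition 2.1, $H_{\tau'}\le H_\tau\le0$ for $\tau'<\tau$. The columns of $-H_\tau$ generate a nonzero invariant closed cone inside the nonnegative orthant, which is proper by (F2). Its interior consists of strictly positive vectors, so Lemma A.2 gives the first assertion.

For $f\ge0$,

$$0\le-\Gamma_\tau[f]H_\tau(w,z)\le-\Gamma_{\tau'}[f]H_{\tau'}(w,z).$$

By (F1), choose $\kappa$ columns of matrices $H_\tau(w,z)$ that form a basis. Applying the display to these columns gives $\Gamma_\tau\preceq\Gamma_{\tau'}$, so the proof of Theorem 2.2 applies. If $\Gamma_{\tau'}$ is stable, then $\|\bar\Gamma_{\tau'}^k\|\le C\theta^k$. Hence $R(\tau')<1$, which gives (3). □

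The following construction uses the random-coefficient representation of Koenker and Xiao (2006), in the infinite-lag form of Zhu et al. (2023).

**Lemma A.5.** *Let the networks $\Gamma_\tau$ be stable with common constants, and let $B_\tau$ be bounded nonzero matrices that do not depend on $z$. Suppose that both are Lipschitz in $\tau\in\mathcal T$, uniformly in $z$, and that $H_\tau(w)=\Gamma_{\tau,w}B_\tau$ is nondecreasing in $\tau$ for every $w$. Then the family is attainable. Moreover, the process can be chosen so that $q_{\tau,t}\le0$ whenever $\tau\le1/2$ and $H_\tau\le0$.*

*Proof.* Each map $\tau\mapsto H_\tau(w)$ is Lipschitz. Extend it to $(0,1)$ by continuity on the closure of $\mathcal T$, linearly across gaps, and as a constant beyond the endpoints. The extension is continuous and nondecreasing in $\tau$ and Borel in $w$. Its entries are bounded by $C\theta^{|w|}$.

For $t\in\mathbb Z$, let $\xi_t$ be uniform on $(0,1)^\kappa$ and let $Z_t$ have law $\mu$, all independent. Put $\mathcal F_t=\sigma(\xi_s,Z_{s+1}:s\le t)$. For $b>0$, consider the equations

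$$Q_t(\tau)=\Phi^{-1}(\tau)\mathbf 1+b\sum_{k\ge0}H_\tau(Z_t,\dots,Z_{t-k+1})\,\mathbb U_{t-k-1},\qquad u_{it}=Q_{t,i}(\xi_{it}), \tag{12}$$

where the path is empty for $k=0$.

Take the space of integrable $\mathcal F_0$-measurable vectors $u_0$, with norm $E\max_i|u_{i0}|$ and with $u_t$ defined by the time shift. On this space, (12) defines a map with Lipschitz constant at most $b\kappa C/(1-\theta)$. For small $b$ it has a fixed point. The resulting process is integrable. As a shift-equivariant function of an i.i.d. sequence, it is stationary and ergodic.

The series in (12) converges uniformly in $\tau$ almost surely. Hence each $Q_{t,i}$ is an $\mathcal F_{t-1}$-measurable, continuous, strictly increasing map of $(0,1)$ onto $\mathbb R$. It follows that $q_{\tau,t}=Q_t(\tau)$ and that A1 holds.

For $\tau\in\mathcal T$, separating the term $k=0$ gives

$$Q_t(\tau)=\Phi^{-1}(\tau)\{I-\Gamma_\tau(Z_t)\}\mathbf 1+\Gamma_\tau(Z_t)Q_{t-1}(\tau)+bB_\tau\mathbb U_{t-1}.$$

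This is (1), and A2 holds. The last assertion can be read from (12). □

**Lemma A.6.** *If $\Gamma$ is irreducible and $\rho(\Gamma_w)\le\rho(\Gamma'_w)$ for all $w$, then $\|\Gamma_w\|\le C\|\Gamma'_w\|$ for some $C$ and all $w$.*

*Proof.* The algebra $\mathcal A$ spanned by the $\Gamma_w$ acts faithfully and irreducibly, so it is simple by Wedderburn's theorem. The set

$$\{X\in\mathcal A:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathcal A\}$$

is a two-sided ideal that does not contain $I$, and so it is zero. Choose paths $v_j$ whose products form a basis of $\mathcal A$. Then $\max_j|\operatorname{tr}(X\Gamma_{v_j})|$ is a norm on $\mathcal A$. Therefore

$$\|\Gamma_w\|\le C\max_j|\operatorname{tr}\Gamma_{wv_j}|\le C\kappa\max_j\rho(\Gamma_{wv_j})\le C\kappa\max_j\rho(\Gamma'_{wv_j})\le C'\|\Gamma'_w\|.\qquad□$$

**Proof of Theorem 2.3:**

(a) The conditions are invariant under similarity, so necessity follows from Theorem 2.1.

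For sufficiency, make the networks on $\mathcal T_0$ equal and take $B_\tau=I$ there. At any other level, let $K_\tau$ be an invariant proper cone. Use as coordinates $\kappa$ linearly independent functionals from the interior of its dual cone. In these coordinates, $x\ge c\|x\|\mathbf 1$ for all $x\in K_\tau$, with $c>0$.

Fix $r_\tau\in\operatorname{int}K_\tau$. For all sufficiently small $x$ we have $r_\tau\pm x\in K_\tau$, and hence $\pm\Gamma_{\tau,w}x\le\Gamma_{\tau,w}r_\tau$. Thus $\|\Gamma_{\tau,w}\|\le C\|\Gamma_{\tau,w}r_\tau\|$. Since $\Gamma_{\tau,w}r_\tau\in K_\tau$, there is $c'>0$ with

$$\Gamma_{\tau,w}r_\tau\ge c'\|\Gamma_{\tau,w}\|\mathbf 1\qquad\text{for all }w. \tag{13}$$

Set $B_\tau=\pm b_\tau r_\tau\mathbf 1^T$ on $\mathcal T_\pm$, and choose the numbers $b_\tau>0$ successively, moving outward on each branch. By Lemma A.6 and (13), $b_\tau$ can be taken so large that, for every $w$, each entry of $\pm H_\tau(w)$ is at least the absolute value of every entry at the adjacent inner level of that branch. If $\mathcal T_0$ is empty, the two branches are ordered by sign. So $H_\tau$ is nondecreasing on $\mathcal T$, and Lemma A.5 applies.

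(b) Let $\tau,\tau'$ lie on the same side of $\tau^*$, with $\tau'$ farther from it, and put $s=|\tau-\tau'|$. The ratios of corresponding entries of $\Gamma_{\tau'}(z)$ and $\Gamma_\tau(z)$ lie in $[e^{-cs},e^{cs}]$, for a fixed $c$.

For positive vectors, let $d(x,y)=\max_{i,j}\log\{x_iy_j/(x_jy_i)\}$ be Hilbert's projective distance. By Birkhoff (1957), a matrix with entries in $[m,M]\subset(0,\infty)$ contracts $d$ by the factor $\vartheta=(M-m)/(M+m)<1$. Hence

$$d\big(\Gamma_{\tau'}(z)x',\Gamma_\tau(z)x\big)\le2cs+\vartheta\,d(x',x).$$

By induction on the length of a nonempty path $w$, corresponding columns of $\Gamma_{\tau',w}$ and $\Gamma_{\tau,w}$ are within distance $2cs/(1-\vartheta)$. By transposition, so are corresponding rows. The numbers

$$L_{ij}=\log\{(\Gamma_{\tau',w})_{ij}/(\Gamma_{\tau,w})_{ij}\}$$

thus differ from one another by at most $\Lambda s$, where $\Lambda=4c/(1-\vartheta)$.

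Since $\rho(\Gamma_{\tau',w})\ge\rho(\Gamma_{\tau,w})>0$, the $L_{ij}$ cannot all be negative. Therefore

$$\Gamma_{\tau',w}\ge e^{-\Lambda s}\,\Gamma_{\tau,w},$$

and this also holds for the empty path. With $B_\tau=(\tau-\tau^*)e^{\Lambda|\tau-\tau^*|}I$, the response $H_\tau(w)$ is nondecreasing on each side of $\tau^*$. It is nonpositive on the left and nonnegative on the right. Lemma A.5 applies. □

**Proof of Proposition 2.2:**

Let $V$ be a nontrivial invariant subspace. Let $r>0$ and $\ell>0$ be the right and left Perron vectors of the positive matrix $\bar\Gamma$. Its simple Perron root is an eigenvalue either of $\bar\Gamma$ on $V$ or of $\bar\Gamma^T$ on $V^\perp$. Thus $r\in V$ or $\ell\in V^\perp$.

Suppose that $r\in V$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $\Gamma'(z)=\Gamma(z)+c\Pi$, with $c>0$ so small that all entries remain positive. The two networks agree on $V$, so $\Gamma'_wr=\Gamma_wr$ for all $w$.

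For nonnegative matrices $M$, the norm $\|M\|$ is comparable to $\|Mr\|$. Hence $\Gamma'$ is stable and $\rho(\Gamma'_w)=\rho(\Gamma_w)$ for all $w$. Also $\bar\Gamma'r=\bar\Gamma r$, so $R(\Gamma')=R(\Gamma)$. On the other hand, for every invertible $P$ and every $z$,

$$\operatorname{tr}\{P^{-1}\Gamma'(z)P-\Gamma(z)\}=c\operatorname{rank}\Pi\ge c.$$

Thus $D(\Gamma,\Gamma')\ge c/\kappa$.

If $\ell\in V^\perp$, let $\Pi$ project onto $V$ instead. Then $\ell^T\Gamma'_w=\ell^T\Gamma_w$ for all $w$, and the same conclusions follow.

Apply Theorem 2.3(b) with $\Gamma_\tau=\Gamma$, $\Gamma_{\tau'}=\Gamma'$ and $\tau^*=1/2$. In that construction $H_\tau\le0$, so $q_{\tau,t}\le0$ by Lemma A.5. □
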